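# Total Variation of the Control and Attainable Set of a Rotating Planar Molecule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the planar rotation of a molecule in a field of fixed direction, $\mathrm i\partial_t\psi=-\partial_\theta^2\psi+u(t)\cos\theta\,\psi$, for odd wave functions. We determine all the states that can be reached exactly from the first eigenstate, in finite but unrestricted time, with controls of bounded variation. They are the unit vectors whose sine coefficients satisfy $\mathcal E(\psi)=\sup_{n\ge2}n^2|\psi_n|^{1/(n-1)}<\infty$. The infimum of the total variation needed to reach $\psi$ equals $\mathcal E(\psi)$ up to absolute multiplicative constants. Smooth controls reach the same set, whereas continuous controls reach a strictly larger one.

## I. INTRODUCTION

### A. Attainable sets of quantum systems

A closed quantum system in a field of intensity $u$ is commonly modelled by
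$$\mathrm i\partial_t\psi=(-\Delta+V)\psi+u(t)W\psi .$$
When $W$ is bounded, its attainable set has empty interior in the unit sphere [2], [3]. Exact controllability can therefore hold only in a thin set, which one would like to identify.

On an interval, exact controllability in Sobolev spaces was obtained in [4]–[7]. The linear test of [6] requires the coupling between the first and the $n$-th eigenstate to be at least of order $n^{-3}$. This cannot happen with smooth potentials on the circle, and the recent exact controllability theorem of [8] accordingly uses additional control potentials of finite regularity.

For smooth models such as the rotating molecule, the available results give approximate controllability [9] and exact control of finitely many coordinates [10]. Boscain, Chambrion and Sigalotti [11, Section V-A] considered a complete description of the attainable set of such systems "likely out of reach without new powerful methods". They asked, as a first step, for one explicit attainable state not collinear to the initial eigenstate.

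### B. Total variation and energy

Boussaïd, Caponigro and Chambrion [1] compared the energy of the state with the total variation of the control. For bounded $W$, the energy grows at most linearly with the total variation. They showed that this order is sharp for the planar molecule, whose $N$-th level can be approached with total variation of order $N^2$. Further bounds on attainable sets with controls of bounded variation, in the Sobolev scale, are given in [12].

The energy does not determine the cost of a general target. In this note we find, for the planar molecule, a quantity that does so up to constants. The attainable set is exactly the set where this quantity is finite.

### C. Framework and notations

As in [1, Section IV-A], the state space is the space of odd square integrable functions on $\mathbf R/2\pi\mathbf Z$. We identify it with $L^2(0,\pi)$, denote its unit sphere by $\mathbf S$, and put $\phi_n=\sqrt{2/\pi}\sin n\theta$ for $n\ge1$. The system is
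$$\mathrm i\dot\psi=H_{u(t)}\psi,\qquad H_\gamma=-\partial_\theta^2+\gamma W,\qquad W=\cos\theta. \tag{1}$$
For a real control $u\in L^1(0,T)$, the propagator $\Upsilon^u_T$ is unitary and depends continuously on $u$.

We extend $u$ by zero and write $TV(u)$ for its total variation on $\mathbf R$. When $u(0)=0$, this agrees with the convention of [1] up to a factor of two. For $\psi\in\mathbf S$, define
$$\mathcal E(\psi)=\sup_{n\ge2}\;n^2\,|\langle\phi_n,\psi\rangle|^{\frac1{n-1}}\in[0,+\infty].$$

The letter $C$ denotes absolute constants, which may change from line to line. Dependence on a parameter is shown by a subscript, as in $C_\gamma$. The constants $C_1,C_2,C_3\ge1$ are absolute and fixed.

### D. Main result

**Theorem 1.** *There is an absolute constant $C_*$ such that the following holds for system (1).*

*(i) For every $T>0$ and every $u:[0,T]\to\mathbf R$ of bounded variation,*
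$$\mathcal E(\Upsilon^u_T\phi_1)\le C_*\,TV(u).$$

*(ii) For every $\psi\in\mathbf S$ with $\mathcal E(\psi)<\infty$, there exist $T>0$ and a real $u\in C_c^\infty((0,T))$ such that*
$$\Upsilon^u_T\phi_1=\psi\qquad\text{and}\qquad TV(u)\le C_*\,\mathcal E(\psi).$$

**Corollary 2.** *Let $\mathcal A=\{\psi\in\mathbf S:\mathcal E(\psi)<\infty\}$.*

1. *From any state of $\mathcal A$, the set attainable in finite time with controls of bounded variation is $\mathcal A$. The same holds with smooth compactly supported controls.*
2. *A state $\psi\in\mathbf S$ belongs to $\mathcal A$ if and only if it extends to an entire function with $|\psi(x+\mathrm iy)|\le A\exp(Ae^{|y|/2})$ for some $A$.*
3. *An $L^2$ limit of states reached from $\phi_1$ with total variation at most $K$ is reached exactly with total variation at most $C_*^2K$.*

Since $\mathcal E(\phi_N)=N^2$ for $N\ge2$, the order found in [1] is also the cost of an exact transfer. For other targets, cost and energy can be very different. The states
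$$\sqrt{1-4^{1-N}}\,\phi_1+2^{1-N}\phi_N$$
tend to $\phi_1$ in every Sobolev norm, but have $\mathcal E=N^2/2$.

Decay like $1/n!$ in terms of $\|u\|_{L^1}$ is known from the tridiagonal structure [13]. Theorem 1 shows that bounded variation gives a second factorial, and that there is no further constraint. The class of controls matters.

**Proposition 3.** *The controls $u\in C([0,1],\mathbf R)$ for which $\Upsilon^u_1\phi_1\in\mathcal A$ form a meagre set.*

### E. Content of the paper

Section II gives matching upper and lower bounds for the couplings in a constant field of arbitrary strength. Section III proves Theorem 1(i) and an estimate for smooth controls. Section IV describes two approximate control laws. Section V proves local exact controllability in a constant field, in a class of states that grows with the field. Section VI completes the proofs.

Several ideas are borrowed.

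- Working at a nonzero constant field, reached quasi-statically, comes from [4], [5].
- Combining approximate control, local exact control and time reversal follows [7].
- The periodic pulses are a smooth version of those of [1], [14].
- The moment problem is solved by the method of [15].
- Iteration on shrinking time intervals goes back to [16], and was used for parabolic bilinear systems in [17].

The last two works rely on dissipation. Here its role is taken by the fact that $k$ interactions with a pulse of frequency at most $N^2$ essentially cannot raise the energy by more than $kN^2$.

## II. SOME SPECTRAL ESTIMATES

### A. Gaps and a recurrence

The eigenvalues $\lambda_1<\lambda_2<\cdots$ of $H_\gamma$ are simple and satisfy $|\lambda_n-n^2|\le|\gamma|$. Let $\phi_n^\gamma$ be the real normalized eigenfunction with positive derivative at $0$. It has $n-1$ zeros in $(0,\pi)$. Both $\lambda_n$ and $\phi_n^\gamma$ are analytic in $\gamma\in\mathbf R$. We write
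$$\omega_{nm}=\lambda_n-\lambda_m,\qquad b_{nm}=\langle\phi_n^\gamma,W\phi_m^\gamma\rangle,\qquad g=|\gamma|.$$

**Lemma 4.** *If $n>m$ and $n^2\ge16g$, then $\omega_{nm}\ge(n^2-m^2)(1-12g/n^2)$.*

*Proof.* For $m\le n/2$, use $\omega_{nm}\ge n^2-m^2-2g$.

Let $m>n/2$. For $j\in\{m,n\}$, the function $\sigma_j=(\lambda_j-\gamma\cos\theta)^{1/2}$ satisfies $\sigma_j\ge j(1-8g/n^2)$ and $\sigma_j^2\ge n^2/8$. The Prüfer angle, defined by $\tan\vartheta=\sigma_j\phi_j^\gamma/(\phi_j^\gamma)'$, increases by $j\pi$ over $[0,\pi]$. It satisfies
$$\vartheta'=\sigma_j+\frac{\sigma_j'}{2\sigma_j}\sin2\vartheta,\qquad \Big|\frac{\sigma_j'}{2\sigma_j}\Big|\le\frac{2g}{n^2}.$$
Hence the mean of $\sigma_n-\sigma_m$ is at least $(n-m)(1-4g/n^2)$. The result follows by averaging the identity $\omega_{nm}=(\sigma_n-\sigma_m)(\sigma_n+\sigma_m)$. ∎

Fix $n>m$. Put $f=\phi_n^\gamma\phi_m^\gamma$ and $I_k=\int_0^\pi f\cos k\theta\,d\theta$. Then $I_0=0$, $I_1=b_{nm}$ and $|I_k|\le1$. The next identity is a hypervirial relation in the sense of [18].

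**Lemma 5.** *With $P(k)=k^4-2(\lambda_n+\lambda_m)k^2+\omega_{nm}^2$, one has, for $k\ge1$,*
$$P(k)I_k+\gamma k\big[(2k+1)I_{k+1}+(2k-1)I_{k-1}\big]=0. \tag{2}$$

*Proof.* Let $Y=2\gamma\cos\theta-\lambda_n-\lambda_m$ and $w=(\phi_n^\gamma)'\phi_m^\gamma-\phi_n^\gamma(\phi_m^\gamma)'$. The eigenvalue equations give
$$w'=-\omega_{nm}f,\qquad (f''-Yf)'=Yf'+\omega_{nm}w.$$
Thus $f''''-(Yf)''-(Yf')'+\omega_{nm}^2f=0$. The function $f$ is smooth, even and periodic. Integrating against $\cos k\theta$ gives (2). ∎

### B. Upper bound for the couplings

**Proposition 6.** *For every $\gamma\in\mathbf R$ and every $n>m$,*
$$|b_{nm}|\le (C_1|\gamma|/n^2)^{n-m-1},\qquad C_1=200e^2,$$
*with the convention $0^0=1$.*

*Proof.* Put $d=n-m$. We may assume $d\ge2$ and $n^2\ge16g>0$, the other cases being immediate. Lemma 4 gives $\omega_{nm}^2\ge d^2(n+m)^2-96gd^2$. Therefore, for $1\le k<d$,
$$P(k)\ge(d^2-k^2)\big((n+m)^2-k^2\big)-100gd^2\ge n^2(d-k)^2-100gd^2 .$$
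The numbers $q_k=n^2(d-k)^2/(200gd^2)$ decrease with $k$. If $q_k\ge1$ and $|I_{k-1}|\le|I_k|$, then (2) yields
$$|I_{k+1}|\ge\tfrac12(200q_k-102)|I_k|\ge q_k|I_k|.$$
Starting from $I_0=0$, we apply this as long as $q_k\ge1$. The remaining $q_k$ are less than one, so
$$1\ge|I_1|\prod_{k=1}^{d-1}q_k=|I_1|\Big(\frac{n^2}{200g}\Big)^{d-1}\Big(\frac{d!}{d^d}\Big)^2 .$$
Finally, $d!/d^d\ge e^{1-d}$. ∎

We shall use this bound through the weights
$$\zeta_j=\max(1,j^2/R),\qquad z_n=\prod_{2\le j\le\min(n,N)}\zeta_j, \tag{3}$$
where $N\ge2$ is an integer, $R>0$ and $R\ge2C_1|\gamma|$.

Suppose that $n>m$ and $z_n\ne z_m$. Then $\min(n,N)^2>R$, and $z_n/z_m$ is a product of at most $n-m$ factors, each at most $\min(n,N)^2/R$. Hence
$$n^2>R\qquad\text{and}\qquad \frac{z_n}{z_m}|b_{nm}|\le\frac{\min(n,N)^2}{R}\,2^{1-(n-m)} . \tag{4}$$

### C. Lower bound for the couplings

**Proposition 7.** *Let $\gamma>0$ and $n\ge2$. Then $b_{n1}\ne0$. If $n^2\ge\gamma$, then*
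$$|b_{n1}|\ge C_2^{-n}(\gamma/n^2)^{n-2}.$$

*Proof.* Take $m=1$. If $I_1=0$, then (2) forces every $I_k$ to vanish. This would give $f=0$, which is false.

Let $n^2\ge\gamma$. We first show that one of $I_1,\dots,I_{n-1}$ is not too small.

For $j\in\{1,n\}$ we have $|\lambda_j-\gamma\cos\theta|\le4n^2$. With $s_j=(\phi_j^\gamma)'(0)$, Gronwall's lemma gives
$$|\phi_j^\gamma(\theta)|\le s_j\frac{\sinh2n\theta}{2n},\qquad |\phi_j^\gamma(\theta)-s_j\theta|\le s_j\Big(\frac{\sinh2n\theta}{2n}-\theta\Big).$$
By the first inequality and the normalization, $s_j\ge e^{-2\pi n}$. By the second, $\phi_j^\gamma\ge s_j\theta/2$ on $[0,1/(2n)]$.

By Sturm comparison, the zeros $\theta_1<\dots<\theta_{n-1}$ of $\phi_n^\gamma$ in $(0,\pi)$ satisfy $\theta_l\ge l\pi/(2n)$. As in the classical Sturm–Hurwitz argument, put
$$q(\theta)=\prod_{l=1}^{n-1}(\cos\theta-\cos\theta_l).$$
Then $fq\ge0$ on $[0,\pi]$. On $[0,1/(2n)]$ the $l$-th factor is at least $l^2/(4n^2)$, so $q\ge(4e^2)^{1-n}$ there. It follows that $\int_0^\pi fq\ge C^{-n}$.

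The cosine polynomial $q$ has degree $n-1$, and the moduli of its coefficients sum to at most $2^{n-1}$. Consequently $\max_{k\le n-1}|I_k|\ge C^{-n}$.

For $1\le k\le n-2$ we have $|P(k)|\le18n^4$, so (2) gives
$$|I_{k+1}|\le\frac{10n^4}{\gamma k^2}\max(|I_k|,|I_{k-1}|).$$
These factors exceed one. Multiplying them, we obtain
$$\max_{k\le n-1}|I_k|\le e^{2n}(10n^2/\gamma)^{n-2}|I_1|,$$
which proves the bound. ∎

## III. ESTIMATES BASED ON TOTAL VARIATION

### A. Proof of Theorem 1(i)

A control of bounded variation is an $L^1$ limit of piecewise constant controls with no larger variation. We may therefore assume that $u$ is piecewise constant and that $K=TV(u)>0$. In particular $|u|\le K$.

Fix $N\ge2$ and use the weights (3) with $R=2C_1K$. For $|\gamma|\le K$ and $\psi\in\mathbf S$, put
$$Q(\gamma,\psi)=\sum_nz_n^2|c_n|^2,\qquad c_n=\langle\phi_n^\gamma,\psi\rangle .$$
This quantity is conserved by $e^{-\mathrm itH_\gamma}$. It is smooth in $\gamma$, since
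$$Q=z_N^2-\sum_{n<N}(z_N^2-z_n^2)|c_n|^2.$$
The formula $\partial_\gamma\phi_n^\gamma=\sum_{m\ne n}(b_{nm}/\omega_{nm})\phi_m^\gamma$ gives
$$\partial_\gamma Q=2\sum_{n>m}(z_n^2-z_m^2)\frac{b_{nm}}{\omega_{nm}}\,\Re(\bar c_nc_m).$$

Every nonzero term satisfies (4), and hence $\omega_{nm}\ge n/2$ by Lemma 4. With $y_n=z_n|c_n|$, the Cauchy–Schwarz inequality yields
$$|\partial_\gamma Q|\le\frac{4N}R\sum_{n>m}2^{1-(n-m)}y_ny_m\le\frac{8N}R\,Q .$$

Along the trajectory, $Q(u(t),\psi(t))$ starts from $1$ and changes only at the jumps of $u$, where $\psi$ is unchanged. After the last jump the field is zero and $Q\le e^{8NK/R}\le2^N$. Since $z_N\ge N!^2/R^{N-1}$,
$$|\langle\phi_N,\Upsilon_T^u\phi_1\rangle|\le\frac{2^{N/2}R^{N-1}}{N!^2}\le\Big(\frac{4e^2C_1K}{N^2}\Big)^{N-1}.\qquad ∎$$

### B. Smooth controls

For $r>0$ and a sequence $\rho=(\rho_n)_{n\ge1}$, define
$$\beta_n(r)=\frac{r^n}{n!^2},\qquad \|\rho\|_r=\sup_{n\ge1}\frac{|\rho_n|}{\beta_n(r)} .$$
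For $m<n$ we write $D=n^2-m^2$. Since $n-m\le\sqrt D$ and $n\le D$,
$$\sum_{l\ge n}\frac{\beta_l(r)}{\beta_n(r)}\le e^r,\qquad \frac{\beta_m(r)}{\beta_n(r)}\le\Big(\frac{n^2}r\Big)^{n-m}\le e^{C_r\sqrt D\log D}. \tag{5}$$
The *profile* of $\psi$ at the field $\alpha$ is the sequence $\rho^\alpha(\psi)=(|\langle\phi_n^\alpha,\psi\rangle|)_{n\ge1}$.

**Proposition 8.** *Let $u\in C^\infty([0,T],\mathbf R)$ equal $\alpha$ near $0$ and $\alpha'$ near $T$. Assume that $\|u^{(p)}\|_{L^1}\le G^pp!^{4/3}$ for all $p\ge1$. Then, for every $r>0$,*
$$\|\rho^{\alpha'}(\Upsilon_T^u\psi)\|_r\le C_{G,\alpha,\alpha',r}\,\|\rho^\alpha(\psi)\|_r .$$
*The constant does not depend on $T$.*

*Proof.* Put $M_{nm}=\langle\phi_n^{\alpha'},\Upsilon_T^u\phi_m^\alpha\rangle$ and $\Delta=\lambda_n(\alpha')-\lambda_m(\alpha)$. For small $s$,
$$\Upsilon_T^{u(\cdot+s)}=e^{-\mathrm isH_{\alpha'}}\Upsilon_T^ue^{\mathrm isH_\alpha}.$$
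The Dyson expansion around a real control shows that the $k$-th differential of $u\mapsto\Upsilon_T^u$ on $L^1$ has norm at most one. Differentiating $p$ times at $s=0$ with Faà di Bruno's formula, we get
$$|\Delta|^p|M_{nm}|\le\sum_{k=1}^p\frac1{k!}\sum_{\substack{p_1+\dots+p_k=p\\p_j\ge1}}p!\prod_{j=1}^k\frac{\|u^{(p_j)}\|_{L^1}}{p_j!}\le(2G)^pp!^{4/3}.$$
Take $p=\lfloor(|\Delta|/(2eG))^{3/4}\rfloor$. Then $|M_{nm}|\le e^{-p}$.

For $m<n$ we have $|\Delta|\ge D-|\alpha|-|\alpha'|$. Thus $|M_{nm}|\le Ae^{-D^{3/4}/A}$, with $A$ depending only on $G,\alpha,\alpha'$. For $m\ge n$ we use $|M_{nm}|\le1$. By (5), the sum $\sum_m|M_{nm}|\beta_m(r)/\beta_n(r)$ is bounded uniformly in $n$. ∎

## IV. SLOW AND PERIODIC CONTROL LAWS

Fix a nonnegative $h\in C_c^\infty((0,1))$ of Gevrey order $4/3$, with $\int h=1$. Our Fourier convention is $\hat h(\xi)=\int h(t)e^{\mathrm i\xi t}dt$. For some absolute $a>0$,
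$$\|h^{(p)}\|_{L^1}\le C^pp!^{4/3},\qquad |\hat h(\xi)|\le Ce^{-3a|\xi|^{3/4}}\quad(\xi\in\mathbf R). \tag{6}$$

A pair $k>j$ is *non-resonant* at a given field if $b_{kj}\ne0$, and $\omega_{lm}\ne\omega_{kj}$ for every other pair $l>m$ with $b_{lm}\ne0$. At zero field the pairs $(j+1,j)$ are non-resonant, with coupling $1/2$ and frequency $2j+1$.

**Lemma 9.** *For all but countably many $\gamma>0$, all the pairs $(n,1)$, $n\ge2$, are non-resonant.*

*Proof.* The couplings are nonzero by Proposition 7, and the frequencies $\omega_{n1}$ are distinct. Second order perturbation theory gives
$$\lambda_1=1-\frac{\gamma^2}{12}+O(\gamma^3),\qquad \lambda_n=n^2+\frac{\gamma^2}{2(4n^2-1)}+O(\gamma^3)\quad(n\ge2).$$
The coefficient of $\gamma^2$ is positive in $\omega_{n1}$, and negative in $\omega_{lm}$ for $l>m\ge2$. Each analytic function $\omega_{n1}-\omega_{lm}$ therefore has at most countably many zeros. ∎

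**Proposition 10.** *Let $\psi\in\mathbf S$ have profile $\rho$ at the field $\alpha$, with $\|\rho\|_r<\infty$. Consider either of the following operations.*

*(a) Ramp. The field goes from $\alpha=0$ to $\gamma>0$. Put $\rho'=\rho$ and $K=\gamma$.*

*(b) Merging level $k$ into level $j$, where $(k,j)$ is non-resonant at $\alpha$. The field returns to $\alpha$. Put $\rho_j'=(\rho_j^2+\rho_k^2)^{1/2}$, $\rho_k'=0$, and $\rho'_n=\rho_n$ otherwise. Put $K=3\vartheta\omega_{kj}/|b_{kj}|$, where $\vartheta\in[0,\pi/2]$ satisfies $\rho_k\cos\vartheta=\rho_j\sin\vartheta$.*

*Then there are smooth controls, equal to the prescribed fields near their endpoints and with $\|\dot u\|_{L^1}\le K$, whose final profiles have finite norm $\|\cdot\|_r$ and converge to $\rho'$ in the norm $\|\cdot\|_{2r}$.*

*Proof.* On $[0,1/\varepsilon]$ use, respectively,
$$u_\varepsilon(t)=\gamma\int_0^{\varepsilon t}h,\qquad u_\varepsilon(t)=\alpha+\frac{2\vartheta}{b_{kj}}\,\varepsilon h(\varepsilon t)\cos(\omega_{kj}t+\varphi).$$
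For small $\varepsilon$ the variation is at most $K$. By (6), Proposition 8 applies with $G$ independent of $\varepsilon\le1$. The final profiles are thus bounded for $\|\cdot\|_r$, and it suffices to prove convergence of each coordinate.

In case (a), this is the adiabatic theorem [19]: an eigenvector of a simple isolated eigenvalue is carried, as $\varepsilon\to0$, to the corresponding final eigenvector up to a phase.

In case (b), pass to the interaction picture and to the time $s=\varepsilon t$. The generator is bounded uniformly in $\varepsilon$, and has entries
$$-\frac{2\mathrm i\vartheta}{b_{kj}}h(s)\cos(\omega_{kj}s/\varepsilon+\varphi)\,b_{lm}e^{\mathrm i\omega_{lm}s/\varepsilon}.$$
Define $J$ by $J\phi_j^\alpha=e^{-\mathrm i\varphi}\phi_k^\alpha$ and $J\phi_k^\alpha=e^{\mathrm i\varphi}\phi_j^\alpha$, with $J=0$ on the other eigenvectors. By non-resonance and the square summability of the columns of $(b_{lm})$, the primitive of the generator converges strongly to that of $-\mathrm i\vartheta h(s)J$, uniformly in $s$.

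An integration by parts in Duhamel's formula shows that the propagators converge strongly to $e^{-\mathrm i\vartheta J}$. If $c_n$ are the initial coordinates, the limiting $k$-th coordinate is $c_k\cos\vartheta-\mathrm ie^{-\mathrm i\varphi}c_j\sin\vartheta$. It vanishes for a suitable $\varphi$. ∎

## V. EXACT CONTROL IN A CONSTANT FIELD

**Proposition 11.** *There is an absolute constant $\kappa\in(0,1/C_2]$ with the following property. For all $\gamma,\eta>0$ there is $\delta>0$ such that, if $\psi\in\mathbf S$ and*
$$|\langle\phi_n^\gamma,\psi\rangle|\le\delta\,\beta_n(\kappa\gamma)\qquad(n\ge2),$$
*then $\Upsilon_T^{\gamma+v}\psi\in\mathbf C\phi_1^\gamma$ for some $T>0$ and some real $v\in C^\infty(\mathbf R)$ supported in $[0,T]$, with $TV(v)\le\eta$.*

It is essential that $\kappa$ does not depend on $\gamma$. Throughout this section $\gamma>0$ is fixed, and $N$ is a real number larger than a threshold depending only on $\gamma$. We abbreviate $\omega_n=\omega_{n1}$ and $\beta_n=\beta_n(\gamma)$.

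### A. A moment problem

Put
$$\tau=N^{-1/2},\qquad \Omega=1.01N^2,\qquad x(\xi)=\max(|\xi|-\Omega,0),$$
and
$$[v]=\int_{\mathbf R}|\hat v(\xi)|\,e^{a(\tau x(\xi))^{3/4}}d\xi .$$
If $v$ is supported in $[0,\tau]$, then $\|v\|_{L^1}\le[v]$ and
$$\|v^{(p)}\|_{L^1}\le\|v^{(p)}\|_{L^\infty}\le\int|\xi|^p|\hat v(\xi)|\,d\xi\le C_pN^{2p}[v]. \tag{7}$$

**Lemma 12.** *Given complex numbers $(\mu_n)_{2\le n\le N}$, there is a real smooth $v$ supported in $[0,\tau]$ such that*
$$\hat v(\omega_n)=\mu_n\quad(2\le n\le N),\qquad \hat v(\omega_n)=0\quad(n>N),$$
*and $[v]\le C_3^N\max_n|\mu_n|$.*

*Proof.* Consider the entire functions
$$\ell_n(z)=\frac{z+\omega_n}{2\omega_n}\prod_{k\ge2,\ k\ne n}\frac{1-z^2/\omega_k^2}{1-\omega_n^2/\omega_k^2}.$$
They satisfy $\ell_n(\omega_k)=\delta_{nk}$ and $\ell_n(-\omega_k)=0$ for $k\ge2$.

Since $\omega_k\ge k^2/2$ for large $k$, the product formula for $\sinh$ gives
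$$\prod_{k\ge2}(1+|z|/\omega_k)^2\le C_\gamma e^{9\sqrt{|z|}}.$$
For the denominators, use $|1-\omega_n^2/\omega_k^2|\ge|1-\omega_n/\omega_k|$. When $n$ is large in terms of $\gamma$, this is at least $|k-n|/(10n)$ for $k\le2n$, and at least $e^{-4n^2/k^2}$ for $k>2n$. The product of these bounds is at least
$$(n-2)!\,n!\,(10n)^{2-2n}e^{-2n}\ge C^{-n}.$$
Hence $|\ell_n(z)|\le C_\gamma C^ne^{9\sqrt{|z|}}$ for all $n\ge2$.

Define
$$F(z)=\sum_{2\le n\le N}\mu_n\,\ell_n(z)\,\hat h\big(\tau(z-\omega_n)\big).$$
For real $\xi$ and $n\le N$, we have $|\xi-\omega_n|\ge x(\xi)$ and $\sqrt{|\xi|}\le\sqrt\Omega+\sqrt{x(\xi)}$. Moreover, $9\sqrt x-a(\tau x)^{3/4}\le CN^{3/4}$ for all $x\ge0$. By (6), for large $N$,
$$|F(\xi)|\le C^N\max_n|\mu_n|\;e^{-2a(\tau x(\xi))^{3/4}}.$$

The function $e^{-\mathrm i\tau z/2}F(z)$ has exponential type at most $\tau/2$. By the Paley–Wiener theorem, $F=\hat f$ for a smooth $f$ supported in $[0,\tau]$. Take $v=2\Re f$. Then $\hat v(\xi)=F(\xi)+\overline{F(-\xi)}$, which has the required values, and the bound on $[v]$ follows by integration. ∎

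Fix
$$L=\max(2C_1,e^2C_2,C_3),\qquad \kappa=L^{-100}.$$
Proposition 7 and the inequality $n^n\le e^nn!$ give
$$\beta_n\le C_\gamma L^n|b_{n1}|\qquad(n\ge2). \tag{8}$$

### B. The terms of the Dyson series

Let $v$ be real, smooth and supported in $[0,\tau]$. With $W(t)=e^{\mathrm itH_\gamma}We^{-\mathrm itH_\gamma}$, we have
$$e^{\mathrm i\tau H_\gamma}\Upsilon_\tau^{\gamma+v}=1+\sum_{k\ge1}S^{(k)},$$
where
$$S^{(k)}=(-\mathrm i)^k\int_{t_1<\dots<t_k}v(t_1)\cdots v(t_k)\,W(t_k)\cdots W(t_1)\,dt .$$
The entries of $S^{(k)}$ in the basis $(\phi_n^\gamma)$ satisfy $|S^{(k)}_{nm}|\le[v]^k$. We need two refinements for upward transitions.

**Lemma 13.** *Let $n>m$, $d=n-m$ and $D=n^2-m^2$. Put $\zeta_n=\max(1,n^2/(2C_1\gamma))$. Then*
$$|S^{(k)}_{nm}|\le[v]^k\,(5\zeta_n)^{\min(k,d)}L^d\,\beta_n/\beta_m . \tag{9}$$
*If $D>1.1kN^2$, then, for an absolute $a'>0$,*
$$|S^{(k)}_{nm}|\le[v]^k\exp(-a'D^{9/16}). \tag{10}$$

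*Proof.* Let $Z$ be the diagonal operator given by the weights (3), with $R=2C_1\gamma$ and truncation index $n$. It commutes with $e^{\mathrm itH_\gamma}$. By (4), the entries of $ZWZ^{-1}-W$ vanish on the diagonal and are bounded by $\zeta_n2^{1-|l-l'|}$ at $(l,l')$. Schur's test gives $\|ZWZ^{-1}\|\le5\zeta_n$. Therefore
$$|\langle\phi_n^\gamma,W(t_k)\cdots W(t_1)\phi_m^\gamma\rangle|\le(5\zeta_n)^kz_m/z_n .$$
The left side is also at most $1\le\zeta_n^dz_m/z_n$. Since $z_m/z_n\le(2C_1)^d\beta_n/\beta_m$, we obtain (9).

For (10), put $\omega=\omega_{nm}$. For large $N$ we have $\omega\ge0.99D$, and hence $k\Omega\le0.93\,\omega$.

Replacing $v$ by $v(\cdot-s)$ multiplies $S^{(k)}_{nm}$ by $e^{\mathrm i\omega s}$. Differentiate $p$ times at $s=0$. The Leibniz rule and (7) give
$$\omega^p|S^{(k)}_{nm}|\le\int_{\mathbf R^k}\Big(\sum_j|\xi_j|\Big)^p\prod_j|\hat v(\xi_j)|\,d\xi .$$
Since $1+2y\le e^{3y^{3/4}}$ for $y\ge0$,
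$$\sum_j|\xi_j|\le k\Omega+\sum_jx(\xi_j)\le0.93\,\omega\prod_je^{3(x(\xi_j)/\omega)^{3/4}}.$$
Choose $p=\lfloor a(\tau\omega)^{3/4}/3\rfloor$. Then $|S^{(k)}_{nm}|\le0.93^p[v]^k$. As $\tau\ge D^{-1/4}$, this proves (10). ∎

### C. The iteration

We say that a unit vector with coordinates $c_n$ in the basis $(\phi_n^\gamma)$ has property $(\mathrm P_N)$ if
$$|c_n|\le\Big(2-\frac1N\Big)\beta_n\,\kappa^{\max(n,N)}\qquad(n\ge2).$$

**Lemma 14.** *For $N$ large, if $\psi$ has property $(\mathrm P_{0.9N})$, there is a real smooth $v$ supported in $[0,\tau]$, with $[v]\le\kappa^{0.87N}$, such that $\Upsilon_\tau^{\gamma+v}\psi$ has property $(\mathrm P_N)$.*

*Proof.* We have $\sum_{n\ge2}|c_n|\le2e^\gamma\kappa^{0.9N}$, so $|c_1|\ge1/2$. Apply Lemma 12 with $\mu_n=c_n/(\mathrm ib_{n1}c_1)$. By (8),
$$[v]\le C_\gamma L^{2N}\kappa^{0.9N}\le\kappa^{0.87N}.$$
Since $S^{(1)}_{n1}=-\mathrm ib_{n1}\hat v(\omega_n)$, the quantity $c_n+S^{(1)}_{n1}c_1$ vanishes for $2\le n\le N$ and equals $c_n$ for $n>N$.

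Put $n'=\max(n,N)$. The prefactors in $(\mathrm P_N)$ and $(\mathrm P_{0.9N})$ differ by $1/(9N)$. It therefore suffices to prove, for every $n\ge2$, that
$$\sum_{\substack{k,m\ge1\\(k,m)\ne(1,1)}}e_{km}\le\frac1{9N},\qquad e_{km}=\frac{|S^{(k)}_{nm}||c_m|}{\beta_n\kappa^{n'}} . \tag{11}$$
Set $m'=\max(m,0.9N)$ for $m\ge2$, and $m'=1$ for $m=1$. Then
$$e_{km}\le C_\gamma|S^{(k)}_{nm}|\,\frac{\beta_m}{\beta_n}\,\kappa^{m'-n'} .$$
We split the sum into three parts. All bounds below are uniform in $n$.

*1) Terms with $m\ge n$.* Here $n'-m'\le0.1N$. By (5), their sum is at most
$$C_\gamma\kappa^{-0.1N}\sum_{k\ge1}[v]^k\le C_\gamma\kappa^{0.77N}.$$

*2) Terms with $m<n$ and $D\le1.1kN^2$.* Here $d\le1.05\sqrt k\,N$. We claim that
$$n'-m'\le0.75\,kN. \tag{12}$$
If $m=1$, then $k\ge2$, and $n'-1\le1.05\sqrt k\,N\le0.75kN$. If $m\ge2$, then $N\le m'+0.1N$ and
$$n\le\sqrt{m'^2+1.1kN^2}\le m'+\frac{1.1kN^2}{1.8N}\le m'+0.62kN .$$
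This proves (12).

Next, $L^d\le\kappa^{-0.0105kN}$. Also $n\le1.1kN^2$ and $\min(k,d)\le\sqrt{kd}\le2k^{3/4}N^{1/2}$. Using $\log(kN)\le4(kN)^{1/4}$, we obtain
$$(5\zeta_n)^{\min(k,d)}\le\exp(C_\gamma kN^{3/4}).$$
Thus (9) gives, for large $N$,
$$e_{km}\le C_\gamma e^{C_\gamma kN^{3/4}}\kappa^{(0.87-0.75-0.0105)kN}\le\kappa^{0.1kN}.$$
For each $k$ there are at most $2kN$ values of $m$. The sum of these terms is at most $CN\kappa^{0.1N}$.

*3) Terms with $m<n$ and $D>1.1kN^2$.* Here $n>N$, so $n'-m'\le n-m$. By (10), and by (5) with $r=\kappa\gamma$,
$$e_{km}\le C_\gamma[v]^k\exp\big(C_\gamma\sqrt D\log D-a'D^{9/16}\big).$$
Distinct values of $m$ give distinct integers $D$. The sum of these terms is at most $C_\gamma\kappa^{0.87N}$.

The three contributions are exponentially small in $N$, which proves (11). ∎

*Proof of Proposition 11.* Take $N_0$ large and $\delta=\kappa^{N_0}$. Then $\psi$ has property $(\mathrm P_{N_0})$. Apply Lemma 14 successively with $N_j=(10/9)^jN_0$, $j\ge1$, and concatenate the resulting controls $v_j$.

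The total time $T=\sum_jN_j^{-1/2}$ is finite. By (7),
$$\|v_j^{(p)}\|_{L^\infty}\le C_pN_j^{2p}\kappa^{0.87N_j}.$$
The concatenation, extended by zero, is therefore smooth, including at $T$. Its variation is at most $\eta$ if $N_0$ is large enough. After $j$ steps the state has property $(\mathrm P_{N_j})$. By continuity of the trajectory, all its coordinates with $n\ge2$ vanish at time $T$. ∎

## VI. THE ATTAINABLE SET

### A. Proof of Theorem 1(ii)

Put $E=\mathcal E(\psi)$. If $E=0$, then $\psi$ is a multiple of $\phi_1$ and is reached by the free evolution $e^{-\mathrm it}\phi_1$. Assume $E>0$, and choose $\gamma\in[2E/\kappa,3E/\kappa]$ as in Lemma 9.

We first show that every $\chi\in\mathbf S$ with $\mathcal E(\chi)\le E$ can be steered exactly into $\mathbf C\phi_1^\gamma$, by a smooth control going from $0$ to $\gamma$ with $\|\dot u\|_{L^1}\le CE$.

The profile $\rho$ of $\chi$ at zero field satisfies $\rho_n\le(E/n^2)^{n-1}$. Since $n!\le n^{n-1}$, we have $\|\rho\|_E\le1/E$. Let $M=\max(1,\lfloor\sqrt\gamma\rfloor)$, and let $\delta$ be given by Proposition 11 with $\eta=E$. Choose $M'>M$ with $2^{-M'}/E\le\delta/2$.

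Consider the following finite sequence of operations from Proposition 10. For the moment we use their limiting profiles.

*Step 1: low levels.* At zero field, merge $M$ into $M-1$, then $M-1$ into $M-2$, and so on down to level $1$. The variation is at most
$$3\pi\sum_{j=1}^{M-1}(2j+1)=3\pi(M^2-1)\le3\pi\gamma .$$
For $n>M$ we have $n^2>\gamma$, so $\rho_n\le2^{1-n}$. Hence the first coordinate now has modulus at least $1/2$.

*Step 2: ramp.* Raise the field from $0$ to $\gamma$. The variation is $\gamma$.

*Step 3: high levels.* At the field $\gamma$, merge each level $n$ with $M<n\le M'$ directly into level $1$. The angle is at most $2\rho_n$, and $\omega_{n1}\le3n^2$. By Proposition 7, the variation is at most
$$18\sum_{n>M}n^2\Big(\frac E{n^2}\Big)^{n-1}C_2^n\Big(\frac{n^2}\gamma\Big)^{n-2}\le18C_2^2E\sum_{n\ge2}\Big(\frac{C_2E}\gamma\Big)^{n-2}\le36C_2^2E .$$

The resulting profile vanishes for $2\le n\le M'$ and equals $\rho_n$ for $n>M'$. It is therefore bounded by $\frac\delta2\beta_n(2E)$ for all $n\ge2$.

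There are finitely many operations, and each map $\rho\mapsto\rho'$ is continuous for $\|\cdot\|_{2E}$. The bounds in Steps 1 and 2 do not depend on the profile. The angles in Step 3 depend continuously on it, because its first coordinate stays away from zero.

We can thus apply Proposition 10 successively, with $r=E$ and sufficient accuracy. This gives an actual control of variation at most $CE$, whose final profile is bounded by
$$\delta\beta_n(2E)\le\delta\beta_n(\kappa\gamma)\qquad(n\ge2).$$
Proposition 11 then completes the transfer into $\mathbf C\phi_1^\gamma$. The whole control is smooth, vanishes near its initial time, and has all derivatives equal to zero at its final time.

Apply this construction to $\chi=\phi_1$ and to $\chi=\bar\psi$, with the same $\gamma$. If $t\mapsto\chi(t)$ solves (1) with control $u(t)$, then $t\mapsto\overline{\chi(T-t)}$ solves it with control $u(T-t)$. Since $\phi_1^\gamma$ is real, the first control followed by the reverse of the second steers $\phi_1$ to $\psi$, up to a phase. An initial interval of free evolution removes this phase. The control is smooth and compactly supported, and $TV(u)\le CE$. ∎

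### B. Proof of Corollary 2

The set $\mathcal A$ is invariant under complex conjugation. By Theorem 1(ii) and time reversal, each of its states can be reached from $\phi_1$ and steered back to $\phi_1$ by smooth compactly supported controls. Statement 1 follows by concatenation and Theorem 1(i).

For statement 2, suppose first that $\mathcal E(\psi)\le E$ with $E>0$. Then $|\langle\phi_n,\psi\rangle|\le\beta_n(E)/E$, and
$$\sum_n\beta_n(E)e^{n|y|}\le\exp\big(2\sqrt E\,e^{|y|/2}\big).$$
Conversely, given the growth bound, shift the Fourier integrals to the lines $|y|=2\log n$. This gives $|\langle\phi_n,\psi\rangle|\le CAe^{An}n^{-2n}$, so $\mathcal E(\psi)<\infty$.

Statement 3 follows from Theorem 1, because the sublevel sets of $\mathcal E$ are closed in $\mathbf S$. ∎

### C. Continuous controls: proof of Proposition 3

For an integer $N\ge1$, put $F_N(u)=N!\,\langle\phi_{N+1},\Upsilon_1^u\phi_1\rangle$. The Dyson series at zero field extends $F_N$ to complex controls. It starts at order $N$, so
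$$|F_N(u)|\le\|u\|_\infty^Ne^{\|u\|_\infty}.$$

The sets $\{u:\mathcal E(\Upsilon_1^u\phi_1)\le K\}$ are closed. Suppose that one of them contains a ball with centre $u_0$. On that ball, $|F_N|\le K^N/N!$.

Let $u$ be real with $\|u\|_\infty\le1$. We apply the two-constants theorem twice in the disc $|z|<2$. First apply it to $F_N(u_0+z(u-u_0))$, with a short real slit around $0$ independent of $u$ and $N$, and evaluate at $z=1$. Then apply it to $F_N(zu)$, with the slit $[-1,1]$. We obtain $A,\sigma>0$, independent of $u$ and $N$, such that
$$|F_N(zu)|\le A^NN!^{-\sigma}\qquad(|z|\le1).$$
By Cauchy's formula, the same bound holds for the term of order $N$. Up to a constant phase, this term is
$$F_N^0(u)=N!\,2^{-N}\int_{0<t_1<\dots<t_N<1}\prod_{j=1}^Nu(t_j)e^{\mathrm i(2j+1)t_j}\,dt .$$

Let $v_j$ be the tent function of height one on $[\frac{j-1}{3N},\frac j{3N}]$. Average $\epsilon_1\cdots\epsilon_N\,F_N^0(\sum_j\epsilon_jv_j)$ over all signs $\epsilon_j=\pm1$. The result has modulus
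$$N!\prod_{j=1}^N\tfrac12|\hat v_j(2j+1)|\ge N!\,(24N)^{-N}\ge(24e)^{-N}.$$
This contradicts the upper bound for large $N$. All the closed sets above therefore have empty interior. ∎

## VII. CONCLUSIONS

### A. Contribution

For the odd states of the planar molecule, we have described the set attainable from any eigenstate with controls of bounded variation. We have also determined, up to absolute constants, the total variation needed to reach each of its points exactly from the first eigenstate. This gives the order of magnitude, for every target, of the value of the optimal control problem proposed in [1]. For this model it also answers Question 1 of [11].

### B. Perspectives

The construction gives no explicit bound on the transfer time, and the constant $C_*$ is not optimized. We do not know whether the infimum of the total variation is attained in general. By Proposition 3, the attainable set with continuous or integrable controls is strictly larger than $\mathcal A$, and we have not described it. Extending the method to other rotating molecules would require analogues of Propositions 6 and 7.

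## REFERENCES

[1] N. Boussaïd, M. Caponigro, T. Chambrion, "Total variation of the control and energy of bilinear quantum systems," arXiv:1303.3378, 2013.

[2] J. M. Ball, J. E. Marsden, M. Slemrod, "Controllability for distributed bilinear systems," *SIAM J. Control Optim.*, vol. 20, 1982.

[3] G. Turinici, "On the controllability of bilinear quantum systems," in *Mathematical Models and Methods for Ab Initio Quantum Chemistry*, Springer, 2000.

[4] K. Beauchard, "Local controllability of a 1-D Schrödinger equation," *J. Math. Pures Appl.*, vol. 84, 2005.

[5] K. Beauchard, J.-M. Coron, "Controllability of a quantum particle in a moving potential well," *J. Funct. Anal.*, vol. 232, 2006.

[6] K. Beauchard, C. Laurent, "Local controllability of 1D linear and nonlinear Schrödinger equations with bilinear control," *J. Math. Pures Appl.*, vol. 94, 2010.

[7] V. Nersesyan, "Global approximate controllability for Schrödinger equation in higher Sobolev norms and applications," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 27, 2010.

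[8] V. Nersesyan, "Small-time global exact controllability of nonlinear Schrödinger equations on the circle with bilinear controls," arXiv:2611.29575, 2026.

[9] U. Boscain, M. Caponigro, T. Chambrion, M. Sigalotti, "A weak spectral condition for the controllability of the bilinear Schrödinger equation with application to the control of a rotating planar molecule," *Comm. Math. Phys.*, vol. 311, 2012.

[10] M. Caponigro, M. Sigalotti, "Exact controllability in projections of the bilinear Schrödinger equation," *SIAM J. Control Optim.*, vol. 56, 2018.

[11] U. Boscain, T. Chambrion, M. Sigalotti, "On some open questions in bilinear quantum control," arXiv:1304.7181, 2013.

[12] N. Boussaïd, M. Caponigro, T. Chambrion, "Regular propagators of bilinear quantum systems," *J. Funct. Anal.*, vol. 278, 2020.

[13] N. Boussaïd, M. Caponigro, T. Chambrion, "Weakly-coupled systems in quantum control," *IEEE Trans. Automat. Control*, vol. 58, 2013.

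[14] T. Chambrion, "Periodic excitations of bilinear quantum systems," *Automatica*, vol. 48, 2012.

[15] H. O. Fattorini, D. L. Russell, "Exact controllability theorems for linear parabolic equations in one space dimension," *Arch. Rational Mech. Anal.*, vol. 43, 1971.

[16] G. Lebeau, L. Robbiano, "Contrôle exact de l'équation de la chaleur," *Comm. Partial Differential Equations*, vol. 20, 1995.

[17] F. Alabau-Boussouira, P. Cannarsa, C. Urbani, "Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control," *NoDEA*, vol. 29, 2022.

[18] J. O. Hirschfelder, "Classical and quantum mechanical hypervirial theorems," *J. Chem. Phys.*, vol. 33, 1960.

[19] T. Kato, "On the adiabatic theorem of quantum mechanics," *J. Phys. Soc. Japan*, vol. 5, 1950.
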